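# Provable Limits of Generalization Bounds for Few-Shot Models with Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot classifiers are often trained with samples from a generator that was fine-tuned on the real shots. The bound of Nguyen et al. (2025) for such models has a remainder of order $\sqrt{K/n}$, for $K$ local areas and $n$ real samples. We determine how far any method can reduce it. For general fine-tuning, *the order cannot be improved, even with full knowledge of the algorithm, unlimited retraining and arbitrarily many classes*. The training data cannot even reveal whether the synthetic samples helped or hurt. If the algorithm reads only the number of shots in each area, and classes have bounded influence on one another, an exponential improvement is possible. With $k$ shots and $s$ areas per class, the optimal error for many classes is then of order $\exp(-\Theta(k^2/(k+s)))$. A signed form of cross-validation attains it.

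## 1. Introduction

Labeled images are expensive, and generated images have become a popular substitute. A typical few-shot pipeline takes $k$ real shots from each of $m$ classes, fine-tunes a generator on them, and trains a classifier on both kinds of data (Kim et al., 2024).

Nguyen et al. (2025, Theorem 3.3) bound the test error of such a classifier by dividing the data space into $K$ local areas. Their bound contains loss terms, a real–synthetic discrepancy, local robustness terms, and a remainder of order $\sqrt{K/n}$. Their algorithm targets every term except the remainder. With their usual choices $K=2m$ and $k=16$, the remainder exceeds $0.41$ times the largest loss, however many classes there are. Their Remark 3.1 raises the issue of its tightness.

We ask: *How accurately can the test error of a given pipeline be determined from its training data?* Familiar lower bounds show only that the training loss can be off by $\sqrt{K/n}$. A better method could inspect the algorithm, rerun it with shots held out, and average over many classes. This leaves three questions:

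*1. Can any generalization bound beat $\sqrt{K/n}$?*
*2. Can the training data show whether the synthetic samples helped?*
*3. Does it matter how the generator is fine-tuned?*

Let each class occupy at most $s$ areas, so that $K/n=s/k$. We make the following contributions.

- *Lower bound:* We construct one pipeline and two random environments that produce identically distributed training data. Their expected test errors differ by order $\min\{1,\sqrt{K/n}\}$. Synthetic data help in one and hurt in the other.
- *Methodology:* We give an estimator with exponentially small bias for pipelines that read only area counts. It remains informative for $s\ll k^2$, whereas $\sqrt{K/n}$ requires $s\ll k$.
- *Optimality:* For many classes with bounded mutual influence, we obtain the following worst-case errors. They are tight up to absolute constants in front and in the exponents.

| What the pipeline reads from the shots | Best possible error |
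|---|---|
| The raw samples | $\min\{1,\sqrt{s/k}\}$ |
| The counts of all areas | $\exp(-\Theta(k^2/(k+s)))$ |
| Each area's own count, as in voting with a frozen generator | $\exp(-\Theta(k))$ |

*Organization:* Section 2 reviews earlier work. Section 3 states the limits, and Section 4 presents the estimator. The proofs are in Appendix A.

## 2. Related Works

### 2.1 Generalization Bounds and Their Limits

Partition-based bounds originate with Xu and Mannor (2012). Kawaguchi et al. (2022) replaced $K$ by the number of occupied areas, up to a logarithm. The underlying multinomial inequality is tight (Qian et al., 2020), but this does not constrain other estimates of the test error. Kearns and Ron (1999) and Nachum et al. (2025) prove lower bounds specifically for cross-validation.

The closest work is by Gastpar et al. (2024a,b), whose notion of estimability we adopt. They show that certain learners, including parity learners, admit no accurate error estimate. Their results concern overparameterized settings, with fewer samples than the VC dimension. Our lower bound also applies to every estimator, and it gives the optimal rate when samples outnumber parameters. It persists with arbitrarily many independent copies of the problem.

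### 2.2 Sample Amplification and Secret Sharing

Axelrod et al. (2020) showed that $k$ samples from a distribution on $s$ points can imitate $k+1$ samples when $s\ll k^2$. Feldman et al. (2026, Lemma 3.4) obtain total variation error $\sqrt s/k$ by duplicating one sample. This is the first-order case of our Lemma A.2, which uses signed combinations to make the error exponentially small. Bogdanov et al. (2019) prove related exponential bounds for symmetric distributions on bits.

Our lower bounds use the secret sharing of Shamir (1979). The masking in Lemma A.1 is the ad hoc summation protocol of Beimel et al. (2016, 2017). We combine it with Dirichlet conjugacy to make fresh data indistinguishable from posterior resampling. The last row of the table is a routine use of Chebyshev moment matching, included for contrast. The obstacle behind it goes back to Robbins (1956).

## 3. The Theoretical Limits of Bounds for Few-Shot Models

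### 3.1 Preliminaries

*Notations:* We write $[N]=\{1,\dots,N\}$. The loss $\ell$ takes values in $[0,1]$. The expected and empirical losses of a model $h$ are $F(P,h)$ and $F(S,h)$.

*Problem setting:* Let $\mathcal Z^y$ be the set of instances with label $y\in[m]$. Each $\mathcal Z^y$ has a fixed countable partition into *areas*. The real distribution is $P_0=\frac1m\sum_yP^y$, with $P^y$ supported on $\mathcal Z^y$. The sample $S$ consists of $k$ independent shots from each $P^y$.

Let $\mathcal P_s$ be the set of distributions for which each $P^y$ occupies at most $s$ areas. Which areas these are is unknown. Put $n=km$ and $K=sm$.

A *pipeline* $\mathcal A$ maps $S$ and an independent random seed to a model $h_S$. It includes fine-tuning, generation and training. To isolate the remainder, we take the model and its loss to be constant on each area. The discrepancy and robustness terms of Nguyen et al. then vanish.

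**Definition 3.1 (Estimation error).**
$$\operatorname{err}(\mathcal A)=\inf_{\hat F}\ \sup_{P_0\in\mathcal P_s}\mathbb E\,\big|\hat F-F(P_0,h_S)\big|,$$
where $\hat F$ ranges over all functions of $S$ and the seed.

The estimator may depend on $\mathcal A$. It can therefore query the generator and retrain as often as it likes.

**Definition 3.2 (Hidden gap).** A pipeline has a *hidden gap* $\gamma$ if two priors on $\mathcal P_s$ induce exactly the same law of $S$, while their expected test errors satisfy $R_1-R_0\ge\gamma$.

Every estimator has the same mean under both priors. A hidden gap $\gamma$ thus gives $\operatorname{err}(\mathcal A)\ge\gamma/2$.

Our lower bounds use the 0–1 loss and a simple training rule, the *weighted vote*. Classes come in pairs, and each pair has its own finite set of input cells. An area is a cell together with a label. Each class receives $g$ synthetic samples.

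Within a pair, let $n_i^y$ and $g_i^y$ be the real and synthetic counts of class $y\in\{1,2\}$ in cell $i$. The vote predicts class 1 in that cell if
$$\lambda\,\frac{n_i^1-n_i^2}{k}+\frac{g_i^1-g_i^2}{g}>0,\tag{1}$$
and class 2 otherwise. This is the label chosen by minimizing the training loss of Nguyen et al. over models that are constant on cells. They usually take $\lambda=4$.

### 3.2 Main Theorem

The training loss always gives
$$\operatorname{err}(\mathcal A)\le\tfrac12\sqrt{K/n}.\tag{2}$$
Indeed, the expected total variation error of the area frequencies of a class is at most $\frac12\sum_i\sqrt{p_i/k}\le\frac12\sqrt{s/k}$. Our main theorem shows that nothing does better in general. It is proved in Appendix A.1.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $k\ge1$, $s\ge2$, $g\ge k$ and $\lambda\ge0$, the following hold.*

*(a) There is a finite instance space and a rule for fine-tuning each class's generator on its own shots such that, for every even $m$, the weighted vote has a hidden gap*
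$$\gamma=\frac{c}{1+\lambda}\min\Big\{1,\sqrt{K/n}\Big\}.$$
*The rule runs in time polynomial in $k,s,g$ and $1+\lambda$.*

*(b) If $k/g\le\lambda\le k$, the rule and priors can be chosen to have this gap and also to satisfy*
$$R_0<R_{\rm real}<R_1.$$
*Here $R_{\rm real}$ is the expected test error of the vote on real shots alone, which is the same under both priors. None of the three numbers depends on $m$.*

The theorem has several implications.

1. *The order of the remainder is optimal among all bounds.* This covers cross-validation, PAC-Bayes and stability arguments, provided the resulting bound is computable from the data and valid on $\mathcal P_s$.

2. *A good generator does not permit a tight bound.* Under prior 0, the cells of each class's synthetic samples are nearly distributed as those of fresh real samples. Suppose a statistic $B$ satisfies $B\ge F(P_0,h_S)$ with probability $1-\delta$ for every $P_0\in\mathcal P_s$. Then, under prior 0,
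$$\Pr\big[B\ge F(P_0,h_S)+\gamma/2\big]\ge1-\delta-2e^{-m\gamma^2/16}.\tag{3}$$

3. *No observable property of a synthetic dataset decides in general whether it helps.* In part (b), the real data, synthetic data and trained model have the same joint law under both priors. Every measure of closeness or diversity computed from them therefore has the same law too. The values $k=16$, $g=500$, $\lambda=4$ satisfy the hypothesis.

The same rate holds under the i.i.d. sampling assumed in the theorem of Nguyen et al.

**Corollary 3.4.** *Let $K\le n$ be even. Consider two labels, $K/2$ cells and $n$ i.i.d. real samples from an arbitrary distribution. For every $g\ge n$ there is a generator, fine-tuned on all of $S$, such that the majority vote of $g$ synthetic samples has a hidden gap $c\sqrt{K/n}$, with $c>0$ absolute.*

These predictors lie in a class of VC dimension $K/2$. So the uniform convergence rate is optimal even for estimators tailored to one known algorithm.

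**Remark 3.1 (Scope).** The construction is a worst case. Each real sample carries a tag that the classifier ignores and the fine-tuning rule reads. We do not claim that diffusion models behave this way. The theorem shows that any improvement must restrict the data or the pipeline.

### 3.3 Asymptotic Case

We now restrict the pipeline and let the number of classes grow.

**Definition 3.5.** A pipeline is *count-based* if, for each seed, $h_S$ depends on $S$ only through the numbers of shots in the areas. It is *area-wise* if, in addition, the loss on each area of class $y$ depends on the shots of class $y$ only through the count in that area.

A vote whose generator is fine-tuned on area counts is count-based. A vote with a frozen generator is area-wise.

Let $c_{yy'}$ be the supremum of the change in loss at a point of $\mathcal Z^y$ caused by replacing the shots of class $y'$, over all samples and seeds. The *influence* of the pipeline is
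$$D=1+\max_{y'}\sum_{y\ne y'}c_{yy'}.$$
This allows arbitrary dependence of a class on its own shots. Weighted votes with class-wise generators have $D\le2$, so bounded influence alone does not escape Theorem 3.3.

**Theorem 3.6.** *Fix $k\ge1$, $s\ge2$ and $D\ge2$, and put $\mu=k^2/(k+s)$. Let $E_{\rm count}$ be the limit superior, as $m\to\infty$, of $\sup\operatorname{err}(\mathcal A)$ over count-based pipelines of influence at most $D$. Define $E_{\rm area}$ likewise for area-wise pipelines. Then*
$$\tfrac1{16}e^{-5\mu}\le E_{\rm count}\le e^{-\mu/20},\qquad 4^{-k-1}\le E_{\rm area}\le2^{-k}.$$
*The lower bounds hold for weighted votes and every even $m$.*

The proof is in Appendix A.4. At $s=k$ the rate $\sqrt{K/n}$ is constant, yet $E_{\rm count}=e^{-\Theta(k)}$. The error stops being small at $s\asymp k^2$. With a single shot, even a frozen generator can leave an error of $1/16$.

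## 4. Algorithmic Design

### 4.1 Replacing the Missing Shot

Evaluating a $k$-shot pipeline calls for $k+1$ samples from a class, and we have only $k$. We can fill the gap by duplicating a shot, at the price of some bias. Duplicating several shots and combining the results with alternating signs cancels most of that bias.

For a list $w$ of $k+1$ instances of class $y$, let $\varphi_y(w)$ be its leave-one-out score. To compute it, hold out one entry, rerun the pipeline with the other $k$ as the shots of class $y$, and record the loss on the held-out entry. Then average over the $k+1$ choices. The other classes and the seed stay fixed.

### 4.2 Algorithmic Details

**Algorithm 1: Signed cross-validation**

**Input:** a sample $S$, a pipeline, and an integer $1\le j\le(k+1)/2$.

1. For each class $y$, with shots $z_1,\dots,z_k$, and each $t\in[j]$, compute
$$V_{y,t}=\varphi_y(z_1,z_1,\dots,z_t,z_t,\ z_{t+1},\dots,z_{k+1-t}).$$
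2. Return
$$\hat F_j=\frac1m\sum_{y=1}^m\sum_{t=1}^j(-1)^{t-1}\binom jt V_{y,t}.$$

**Theorem 4.1.** *Let $\mathcal A$ be count-based with influence at most $D$, and let $P_0\in\mathcal P_s$. With probability at least $1-\delta$,*
$$\big|\hat F_j-F(P_0,h_S)\big|\le\frac{\beta_j}{2}+2^jD\sqrt{\frac{\ln(2/\delta)}{2m}},\qquad \beta_j^2=\prod_{t=1}^j\frac{2t\,(s+2t-3)}{(k+3-2t)(k+2-2t)}.$$

For fixed $j$, the first term is $O((\sqrt s/k)^j)$. For $k=16$ and $s=2$, it is below $0.043$ when $j=1$ and below $0.011$ when $j=2$. The second term grows with $j$, so higher orders pay off only with many classes.

## 5. Conclusion

How far the remainder $\sqrt{K/n}$ can be improved depends on what the pipeline reads. Its order is optimal when the generator is fine-tuned on raw shots. For count-based pipelines of bounded influence, it can be reduced to $\exp(-\Theta(k^2/(k+s)))$ and no further. We have not determined the constants in the exponents or the optimal dependence on finite $m$. Our upper bounds also assume a fixed partition.

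## References

- Axelrod, Garg, Sharan, Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. ICML.
- Beimel, Gabizon, Ishai, Kushilevitz (2016). Distribution design. ITCS.
- Beimel, Ishai, Kushilevitz (2017). Ad hoc PSM protocols: secure computation without coordination. EUROCRYPT.
- Bogdanov, Mande, Thaler, Williamson (2019). Approximate degree, secret sharing, and concentration phenomena. RANDOM.
- Feldman, Kale, Majid, Talwar (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
- Gastpar, Nachum, Shafer, Weinberger (2024a). Fantastic generalization measures are nowhere to be found. ICLR.
- Gastpar, Nachum, Shafer, Weinberger (2024b). Which algorithms have tight generalization bounds? arXiv:2410.01969.
- Kawaguchi, Deng, Luh, Huang (2022). Robustness implies generalization via data-dependent generalization bounds. ICML.
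- Kearns, Ron (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. Neural Computation.
- Kim, Bader, Alaniz, Schmid, Akata (2024). DataDream: few-shot guided dataset generation. ECCV.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms.
- Nachum, Urbanke, Weinberger (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
- Nguyen, Nguyen-Tri, Tran Khanh, Le, Tran-Thanh, Than (2025). Provably improving generalization of few-shot models with synthetic data. ICML.
- Qian, Fruit, Pirotta, Lazaric (2020). Concentration inequalities for multinoulli random variables. arXiv preprint.
- Robbins (1956). An empirical Bayes approach to statistics. Third Berkeley Symposium.
- Shamir (1979). How to share a secret. Communications of the ACM.
- Xu, Mannor (2012). Robustness and generalization. Machine Learning.

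## A. Proofs

### A.1 Proof of Theorem 3.3

Fix an integer $a\ge1$ and put $T=sa+k$. We define two ideal experiments for one class. In both, draw $\theta\sim\mathrm{Dir}(a,\dots,a)$ on $[s]$. Then draw $k$ shot cells, with counts $n_i$, and one test cell independently from $\theta$.

- In *Experiment 0*, the $g$ synthetic cells are further independent draws from $\theta$.
- In *Experiment 1*, they are independent draws from $\theta'$, a fresh sample from the posterior $\mathrm{Dir}(a+n_1,\dots,a+n_s)$.

The shot and synthetic cells have the same joint law in both experiments. The next lemma realizes both with a single fine-tuning rule.

**Lemma A.1.** *For each $\varepsilon\in(0,1)$ there are a finite tag set $\mathcal T$, a rule mapping $k$ points of $[s]\times\mathcal T$ to a distribution on $[s]$, and two priors on distributions over $[s]\times\mathcal T$, such that:*

*(i) The $k$ shots, including their tags, have the same law under both priors.*

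*(ii) Under prior $b$, the cells of the shots, of $g$ samples from the rule's output, and of a test point are jointly within total variation $\varepsilon$ of Experiment $b$.*

*The tag length and running time are polynomial in $k,s,a,g,1/\varepsilon$.*

*Proof.* We choose $N>k$, $\rho\in(0,1)$ and a prime $q>N$ at the end. Write $r^{(w)}=r(r+1)\cdots(r+w-1)$. Let $\mathrm{NB}(r)$ be the law with mass $r^{(w)}\rho^w(1-\rho)^r/w!$ at $w\ge0$. A sum of independent $\mathrm{NB}(r)$ and $\mathrm{NB}(r')$ variables is $\mathrm{NB}(r+r')$.

*Hidden vectors.* Draw $\theta$ as above and cells $c_1,\dots,c_N$ independently from $\theta$. Define $v_0,\dots,v_N\in\mathbb Z_{\ge0}^s$ as follows, using fresh randomness.

- Under prior 0, draw $L\sim\mathrm{NB}(T)$ and let $v_0$ be the histogram of $L$ draws from $\theta$. Set $v_j=0$ for $j\ge1$.
- Under prior 1, let $v_0$ have independent $\mathrm{NB}(a)$ coordinates. For $j\ge1$, let $v_j$ have an independent $\mathrm{NB}(1)$ entry in coordinate $c_j$ and zeros elsewhere.

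For a $k$-subset $I\subset[N]$, put $W_I=v_0+\sum_{j\in I}v_j$. Let $n_i$ be the counts of $c_I=(c_j)_{j\in I}$. Under both priors,
$$\Pr[W_I=w\mid c_I]=\prod_{i=1}^s\frac{(a+n_i)^{(w_i)}}{w_i!}\rho^{w_i}(1-\rho)^{a+n_i}.\tag{4}$$
Under prior 1 this follows from additivity. Under prior 0, with $l=\sum_iw_i$, the Dirichlet–multinomial formula gives
$$\frac{T^{(l)}}{l!}\rho^l(1-\rho)^T\cdot\frac{l!}{\prod_iw_i!}\cdot\frac{\prod_i(a+n_i)^{(w_i)}}{T^{(l)}},$$
which equals (4).

*Tags.* Draw $r_1,\dots,r_N\in\mathbb F_q^s$ uniformly subject to $\sum_lr_l=v_0\bmod q$. Independently for each $l$, draw a uniform polynomial $f_l:\mathbb F_q\to\mathbb F_q^s$ of degree less than $k$ with $f_l(0)=r_l$. The real distribution is uniform on the $N$ points
$$x_j=\Big(c_j;\ \ j,\ \ v_j+r_j\bmod q,\ \ (f_l(j))_{l\ne j}\Big),\qquad j\in[N].$$

*The rule.* Suppose the shots have $k$ distinct indices, forming a set $I$. For every $l\notin I$, they contain $k$ values of $f_l$, so interpolation yields $r_l$. The rule computes
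$$\sum_{j\in I}(v_j+r_j)+\sum_{l\notin I}r_l=W_I\bmod q.$$
It reads the result in $\{0,\dots,q-1\}^s$ and normalizes it to a distribution. If the result is zero or the indices repeat, it outputs the uniform distribution. Synthetic samples receive a fixed dummy tag.

*Proof of (i).* The indices of the shots are independent of the construction. Condition on them, let $I$ be the set they form, and condition also on $\theta$, $c$ and $v$.

Suppose $|I|=k$. The tuple $((v_j+r_j)_{j\in I},(r_l)_{l\notin I})$ is uniform among tuples with sum $W_I\bmod q$. For $l\notin I$, the observed values of $f_l$ are uniform among those interpolating to $r_l$. For $l\in I$, only $k-1$ values of $f_l$ are observed, all at nonzero points, so they are uniform and independent of the rest.

The shots are therefore generated from $(c_I,W_I)$ by a random map that does not depend on the prior. By (4), the law of $(c_I,W_I)$ does not depend on the prior either.

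Suppose $|I|<k$. All observed polynomial values are independent and uniform. So are the vectors $v_j+r_j$ for $j\in I$, because $|I|<N$. Only $c_I$ remains, and it has the same law under both priors.

*Proof of (ii).* The shot and test indices are distinct except with probability at most $(k+1)^2/N$. Condition on distinct indices. Their cells are then independent draws from $\theta$.

Under prior 0, $W_I$ is the histogram of $L\sim\mathrm{NB}(T)$ further draws from $\theta$. Under prior 1, given $c_I$, the vector $W_I$ is independent of $\theta$ and the test cell. By (4), we may realize it as the histogram of $L\sim\mathrm{NB}(T)$ draws from $\theta'$.

If $1\le L<q$, the generator samples with replacement from these $L$ draws. If it also never repeats a position, the outcome has exactly the law of Experiment $b$. Both conditions are independent of the values drawn. Hence, for any integer $L_0\ge1$, the total variation error is at most
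$$\frac{(k+1)^2}{N}+\frac{g^2}{L_0}+(L_0+1)(1-\rho)+\frac{T}{(1-\rho)q}.$$
The third term bounds $\Pr[L\le L_0]$, since $L$ dominates $\mathrm{NB}(1)$. The fourth bounds $\Pr[L\ge q]$ by Markov's inequality.

Take $N=\lceil4(k+g+1)^2/\varepsilon\rceil$. Then choose $L_0$, $1/(1-\rho)$ and $q$, in that order, to make each remaining term at most $\varepsilon/4$. All are polynomially bounded. ∎

*Proof of Theorem 3.3(a).* Replacing $s$ by $\min\{s,k+1\}$, we may assume $s\le k+1$. Put $a=\lceil k/s\rceil$, so that $k\le sa\le2k$ and $T\le3k$. Apply Lemma A.1 independently to every class. Then $S$ has the same law under both priors. Each expected test error is within $2\varepsilon$ of its value in the ideal experiment for one pair, so it suffices to compare the ideal experiments.

Write $d_i=n_i^1-n_i^2$ and $e_i=g_i^1-g_i^2$. The accuracy on the pair is
$$\frac12+\frac12\sum_i(\theta_i^1-\theta_i^2)\,\mathbf 1\{\text{class 1 is predicted in cell }i\}.\tag{5}$$
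Given all shot and synthetic cells, the mean of $\theta_i^1-\theta_i^2$ is
$$\frac{d_i+e_i}{T+g}\ \text{ in Experiment 0},\qquad\frac{d_i}{T}\ \text{ in Experiment 1}.\tag{6}$$
Put $U_i=e_i/g-d_i/T$ and $b_i=(1/T+\lambda/k)d_i$. Condition (1) reads $U_i>-b_i$. By (5) and (6), the ideal gap is
$$\Gamma=\frac{g}{2(T+g)}\sum_{i=1}^s\mathbb E\big[U_i\mathbf 1\{U_i>-b_i\}\big].\tag{7}$$

Given the shots, $b_i$ is fixed and $U_i$ has mean zero. Every mean-zero variable $U$ and constant $b$ satisfy
$$\mathbb E\big[U\mathbf 1\{U>-b\}\big]\ge\max\big\{0,\ \tfrac12\mathbb E|U|-|b|\big\}.\tag{8}$$
The first bound holds because the indicator increases with $U$. The second follows from $U\mathbf 1\{U>-b\}\ge U_+-|b|$.

The posterior of $\theta_i^1$ is $\mathrm{Beta}(A,B)$, with $A,B\ge a\ge1$ and $A+B=T$. It is log-concave, and its variance is
$$\sigma^2=\frac{AB}{T^2(T+1)}\ge\frac a{4T^2}.$$
A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5(a)). Its mean absolute deviation is thus at least $\int_0^{\sigma/2}(1-2t/\sigma)\,dt=\sigma/4$.

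In Experiment 0, the mean of $U_i$ given the shots and $\theta^1$ is $\theta_i^1$ minus its posterior mean. Jensen's inequality gives
$$\tfrac12\mathbb E\big[|U_i|\,\big|\,\text{shots}\big]\ge\frac{\sqrt a}{16T}\ge\frac{\sqrt a}{48k}.\tag{9}$$

The counts $n_i^1,n_i^2$ are i.i.d., with variance at most $\frac ks\cdot\frac{sa+k}{sa+1}\le2a$. By Chebyshev's inequality, each lies in a fixed interval of length $4\sqrt a$ with probability at least $1/2$. Split this interval into $J=\lceil384(1+\lambda)\rceil$ equal pieces. By Cauchy–Schwarz, both counts fall in the same piece with probability at least $1/(4J)$. In that event,
$$|b_i|\le\frac{(1+\lambda)|d_i|}k\le\frac{\sqrt a}{96k}.$$

Since $g/(T+g)\ge1/4$, equations (7)–(9) yield
$$\Gamma\ge\frac18\cdot s\cdot\frac1{4J}\cdot\frac{\sqrt a}{96k}\ge\frac{\sqrt{s/k}}{3072J}.$$
Take $\varepsilon$ to be one eighth of the last quantity. At least half of it survives the approximation, which proves (a). ∎

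*Proof of Theorem 3.3(b).* The real-only vote predicts class 1 when $d_i>0$. Its expected error is the same under both priors, because the cells $c_1,\dots,c_N$ have the same law. Since $\lambda g/k\ge1$, the two votes can disagree only as follows.

- Only the weighted vote predicts class 1. Then $d_i\le0$ and $d_i+e_i>0$.
- Only the real-only vote predicts class 1. Then $d_i>0$ and $d_i+e_i\le0$.

By (5) and (6), every disagreement weakly favors the weighted vote in Experiment 0 and the real-only vote in Experiment 1. The outcome $(d_i,e_i)=(0,1)$ makes the first comparison strict. Since $\lambda\le k$, the outcome $(1,-g)$ makes the second strict. Both have positive probability. Decreasing $\varepsilon$ transfers the strict inequalities to the two priors. ∎

*Proof of (3).* Under either prior, $F(P_0,h_S)$ averages $m/2$ independent variables in $[0,1]$. By Hoeffding's inequality, a deviation of $\gamma/4$ in a given direction has probability at most $e^{-m\gamma^2/16}$.

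Thus $B\ge R_1-\gamma/4$ with probability at least $1-\delta-e^{-m\gamma^2/16}$ under prior 1. The same holds under prior 0, since $B$ has the same law. Intersecting with the event $F(P_0,h_S)\le R_0+\gamma/4$ gives (3). ∎

### A.2 Proof of Corollary 3.4

Apply Lemma A.1 once, with $(K,n)$ in place of $(s,k)$. The $K$ symbols are now cell–label pairs. Take $a=\lceil2^{13}n/K\rceil$, so that $T=Ka+n\le2Ka\le2^{15}n$. Define $d_i,e_i,U_i$ as before. The calculation leading to (7) gives the ideal gap
$$\Gamma=\frac g{T+g}\sum_{i=1}^{K/2}\mathbb E\big[U_i\mathbf 1\{U_i>-d_i/T\}\big].$$

The posterior of $\theta_i^1-\theta_i^2$ is log-concave, being a linear image of a log-concave Dirichlet law. Dirichlet coordinates are negatively correlated, so its variance is at least $a/(4T^2)$. As in (9), $\frac12\mathbb E|U_i|\ge\sqrt a/(16T)$.

Each count has variance at most $2n/K$, so $\mathbb E|d_i|\le2\sqrt{2n/K}\le\sqrt a/32$. By (8),
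$$\Gamma\ge2^{-16}\cdot\frac K2\cdot\frac{\sqrt a}{32T}\ge\frac{2^{-23}}{\sqrt a}\ge2^{-30}\sqrt{K/n}.$$
Taking $\varepsilon$ to be a quarter of this value completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.2.** *Let $p$ have support size at most $s$, and let $\varphi$ be a symmetric $[0,1]$-valued function of $k+1$ arguments. Let $M_t$ be its mean on $k+1-t$ independent draws from $p$, of which $t$ are listed twice. For $1\le j\le(k+1)/2$,*
$$\Big|\sum_{t=0}^j(-1)^t\binom jtM_t\Big|\le\frac{\beta_j}2.$$

*Proof.* Work on the support of $p$, of size $s'\le s$. Let $X_1,\dots,X_{k+1}$ be independent with law $p$, and define
$$\kappa(u,v)=\frac{\mathbf 1\{u=v\}}{p(u)}-1.$$
This is the kernel of the orthogonal projection $\Pi$ onto mean-zero functions in $L^2(p)$. Its rank is $s'-1$.

A duplicated pair has density $1+\kappa$ with respect to $p\otimes p$. Put $\kappa_l=\kappa(X_{2l-1},X_{2l})$. By symmetry of $\varphi$, the sum in the lemma equals
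$$\sum_{I\subseteq[j]}(-1)^{|I|}\,\mathbb E\Big[\varphi\prod_{l\in I}(1+\kappa_l)\Big]=(-1)^j\,\mathbb E\Big[\varphi\prod_{l=1}^j\kappa_l\Big].$$

Let $\mathcal M$ be the set of matchings with $j$ edges on $[k+1]$. Then
$$|\mathcal M|=\frac{(k+1)!}{(k+1-2j)!\,2^jj!}.$$
For $\pi\in\mathcal M$, put $\kappa_\pi=\prod_{\{u,v\}\in\pi}\kappa(X_u,X_v)$, and let $\Psi$ be the average of the $\kappa_\pi$. Symmetry lets us replace $\prod_l\kappa_l$ by $\Psi$. Since $\mathbb E\Psi=0$,
$$|\mathbb E\,\varphi\Psi|=\big|\mathbb E(\varphi-\tfrac12)\Psi\big|\le\tfrac12(\mathbb E\Psi^2)^{1/2}.$$

If a vertex is covered by exactly one of $\pi,\pi'$, integrating its variable gives $\mathbb E\kappa_\pi\kappa_{\pi'}=0$. Otherwise their union is a disjoint union of cycles, where a shared edge counts as a cycle of length two. A cycle of length $r$ contributes the factor $\operatorname{tr}\Pi^r=s'-1$.

For fixed $\pi$, summing over the perfect matchings $\pi'$ of its $2j$ vertices gives
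$$\sum_{\pi'}x^{\#\text{cycles}}=x(x+2)\cdots(x+2j-2).$$
To see this, choose the $\pi'$-partner of one vertex. One choice closes a cycle, and each of the other $2j-2$ choices merges two edges of $\pi$. Either way, an instance with $j-1$ edges remains.

Consequently,
$$\mathbb E\Psi^2=\frac1{|\mathcal M|}\prod_{t=1}^j(s'+2t-3)\le\beta_j^2.\qquad∎$$

*Proof of Theorem 4.1.* Fix the seed. Given the shots of all classes other than $y$, the score $\varphi_y$ is a fixed symmetric function of the areas of its arguments. Apply Lemma A.2 with $p$ the law of the area under $P^y$.

Here $M_0$ is the conditional expected test error on class $y$, and $M_t$ is the conditional mean of $V_{y,t}$. Averaging over the other shots and over $y$ gives
$$\big|\mathbb E[\hat F_j-F(P_0,h_S)]\big|\le\beta_j/2.$$

Replacing the shots of one class changes $F(P_0,h_S)$ by at most $D/m$. It changes each $\frac1m\sum_yV_{y,t}$ by at most $D/m$ as well. The absolute coefficients in $\hat F_j$ sum to $2^j-1$, so $\hat F_j-F(P_0,h_S)$ changes by at most $2^jD/m$. McDiarmid's inequality over the $m$ independent classes finishes the proof. ∎

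### A.4 Proof of Theorem 3.6

*Upper bound for count-based pipelines.* If $\mu<8$, the constant estimate $1/2$ has error at most $1/2\le e^{-\mu/20}$. Otherwise take $j=\lfloor\mu/8\rfloor\le k/8$. Each factor of $\beta_j^2$ is at most
$$\frac{2j(s+k)}{(3k/4)^2}\le\frac49.$$
Hence $\beta_j/2\le\frac34(2/3)^{\mu/8}\le e^{-\mu/20}$. Integrating the tail bound of Theorem 4.1 adds $O(2^jD/\sqrt m)$, which vanishes as $m\to\infty$.

*Upper bound for area-wise pipelines.* Fix the seed and the shots outside class $y$. If $\mathcal Z^y$ has a single area, its test error is observed exactly. Otherwise, let $\ell_{i,t}$ be the loss on its area $i$ when that area holds $t$ shots, and let $p_i$ be the probability of that area under $P^y$. The expected error on the class is $\sum_ip_iB_i(p_i)$, where
$$B_i(p)=\sum_{t=0}^k\ell_{i,t}\binom ktp^t(1-p)^{k-t}.$$

The coefficient of $p^k$ in $B_i$ has absolute value at most $2^{k-1}$. By Chebyshev's theorem, the least supremum norm on $[0,1]$ of a monic polynomial of degree $r$ is $2^{1-2r}$. Subtracting a multiple of the extremal polynomial gives $\tilde B_i$ of degree at most $k-1$, with $\|B_i-\tilde B_i\|_\infty\le2^{-k}$.

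Let $\tilde\ell_{i,0},\dots,\tilde\ell_{i,k-1}$ be the coefficients of $\tilde B_i$ in the Bernstein basis of degree $k-1$. They are obtained from $(\ell_{i,t})_t$ by a linear map depending only on $k$. The statistic
$$\sum_{i:\,n_i\ge1}\frac{n_i}k\,\tilde\ell_{i,n_i-1}$$
has mean $\sum_ip_i\tilde B_i(p_i)$, so its bias is at most $2^{-k}$.

Average these statistics over the classes. The difference from $F(P_0,h_S)$ has bounded differences $O_k(D/m)$. Its expected absolute value is therefore at most $2^{-k}+O_k(D/\sqrt m)$.

*Lower bound for area-wise pipelines.* Use the weighted vote with $\lambda>0$. In each pair, class 2 and its generator sit on a private cell. Class 1 has masses $p$ and $1-p$ on two other cells, and its frozen generator always outputs the first. An error occurs exactly when the test point is in the second cell and no shot is there. The expected test error is $\frac12(1-p)p^k$.

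By Chebyshev's theorem, $(1-p)p^k$ has uniform distance $4^{-k}/2$ on $[0,1]$ from the polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates these polynomials and integrates $(1-p)p^k$ to $4^{-k}/2$. It has total mass zero, so it equals $(\pi_1-\pi_0)/2$ for two probability measures.

Under prior $b$, draw $p\sim\pi_b$ independently for each pair. The first $k$ moments agree, so the laws of $S$ agree. The hidden gap is $4^{-k}/2$, and the estimation error is at least $4^{-k-1}$.

*Lower bound for count-based pipelines.* If $s<2k$, then $k<3\mu$. The previous example already gives $4^{-k-1}\ge e^{-5\mu}/16$.

Suppose $s\ge2k$. Take a prime $q>s$ and $g\ge s$, and keep class 2 on a private cell. Class 1 has the cells $[s]\times\mathbb F_q$, and is uniform on the graph of a function $f:[s]\to\mathbb F_q$. It thus occupies $s$ areas.

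Independently for each pair, $f$ is a uniform polynomial of degree less than $k$ under prior 0, and a uniform function under prior 1. Any $k$ values at distinct points are independent and uniform under both priors, so the laws of $S$ agree.

If the shots have distinct first coordinates, the generator interpolates them by a polynomial of degree less than $k$ and samples uniformly from its graph. Otherwise it outputs a fixed cell of class 1. This pipeline is count-based.

Consider the $k$ shots and a test point of class 1. If their first coordinates are not all distinct, they involve at most $k$ values of $f$. This case contributes equally under both priors.

If the first coordinates are distinct, the test point is classified correctly exactly when a synthetic sample hits its cell. Under prior 0 this has probability $\eta=1-(1-1/s)^g\ge1/2$. Under prior 1 it has probability $\eta/q$. The hidden gap is therefore
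$$\frac\eta2\Big(1-\frac1q\Big)\prod_{t=1}^k\Big(1-\frac ts\Big)\ge\frac18e^{-k(k+1)/s}\ge\frac18e^{-3\mu}.$$
Here we used $1-x\ge e^{-2x}$ on $[0,\frac12]$ and $k+s\le\frac32s$. Halving the gap completes the proof. ∎
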